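\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rall}{R_{\mathrm{all}}}
\newcommand{\Rres}{R_{\mathrm{res}}}
\newcommand{\Rmlp}{R_{\mathrm{mlp}}}

\title{When Is the Product Bound on Linear Regions Attained?\\ A Sharp Width Threshold for Networks with Skip Connections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ReLU network with $d$ inputs and hidden widths $n_1,\dots,n_L$ has at most $U=\prod_l\sum_{j\le d}\binom{n_l}{j}$ linear regions. This bound is exact for one hidden layer, and for one input when the widths are at least three. Once the widths reach $3d$, no layer-wise activation histogram can improve it. We show that wide deep networks nevertheless cannot attain it, whatever skip connections they use. For $d\ge8$, $L\ge2$ and widths at least $d$ we give a complete answer. Without skip connections the bound is never attained. With them it is attained if and only if every hidden layer before the last has at most $d+1$ neurons, and identity residual connections suffice. For each fixed $d\ge4$ and large width $n$, we improve the bound by a factor $(1-n^{-2-o(1)})^{\lfloor L/2\rfloor}$. The proof shows that a perfect partition would make the outgoing weights of a layer the Gale dual of a neighborly polytope, and that this polytope has too many facets. Our construction also raises the lower bound for plain networks of constant width and high input dimension from $4^{1/3}$ to $12^{1/5}$ per neuron.
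\end{abstract}

\section{Introduction}

A ReLU network computes a piecewise linear function, and the number of its linear regions is a standard measure of expressiveness. The basic upper bound is obtained one layer at a time. A layer of $n$ neurons cuts each existing region of $\R^d$ into at most
\[
C(n)=\sum_{j=0}^{d}\binom nj
\]
parts. A network with hidden widths $n_1,\dots,n_L$ therefore has at most
\begin{equation}\label{eq:U}
U=C(n_1)C(n_2)\cdots C(n_L)
\end{equation}
regions \citep{montufar2017}. Equality requires a \emph{perfect partition}: each layer must cut all regions of the preceding layers into the maximal number of parts simultaneously.

The refinements of \citet{serra}, \citet{hinzgeer} and \citet{xie} exploit one reason why this can fail. A region with fewer than $d$ active neurons has a low-dimensional image. That reason disappears when the layers are wide or when skip connections carry the input forward. \citet{xie} point out that simultaneous partition is an assumption behind all these bounds. They suggest that skip connections make partitions more efficient, and prove a result of this kind for one input.

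We determine when a perfect partition is possible. Our contributions are as follows.
\begin{itemize}
\item We find an obstruction to perfect partition that does not involve loss of dimension. For every $d\ge4$ it gives an upper bound below $U$ for all sufficiently wide networks, with arbitrary skip connections (Theorem~\ref{thm:wide}). To our knowledge it is the first such bound. No choice of activation histograms can give it (Proposition~\ref{prop:compare}).
\item For $d\ge8$ and widths at least $d$, we characterize the architectures that attain $U$ (Theorem~\ref{thm:exact}). The threshold is width $d+1$. Up to this width we obtain the exact maximum for residual networks of every depth and every input dimension.
\item For networks without skip connections, we improve the lower bound of \citet{serra} in high input dimension by a factor exponential in the number of neurons (Theorem~\ref{thm:mlp}).
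\end{itemize}

\section{Related work and preliminaries}

\subsection{Related work}

\citet{pascanu} and \citet{montufar2014} obtain lower bounds by mapping many regions onto a common set. We use their folding principle in Proposition~\ref{prop:lower}. \citet{raghu} and \citet{montufar2017} give upper bounds of order $n^{dL}$. \citet{serra} improve both sides and find the exact maximum for $d=1$. \citet{hinzgeer} express the upper bounds through activation histograms. \citet{xie} and \citet{hinz} tighten these histograms, and \citet{xie} extend the computation to skip connections and residual structures. \citet{joyce} compare networks with and without skip connections experimentally. See \citet{survey} for a survey, and \citet{stargalla} for the various definitions of a region.

Our upper bound uses ideas from polytope theory. Vector configurations that every hyperplane splits evenly are Gale dual to neighborly polytopes. By the Upper Bound Theorem \citep{mcmullen} they maximize the number of simplices containing the origin; see \citet{ww} and \citet{sw}. Lemma~\ref{lem:circuits} is a stable version of this count. Its proof uses face rings \citep{stanley} and a sweep in the spirit of \citet{clarkson}.

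\subsection{Notations, definitions and properties}

Let $\sigma(t)=\max(t,0)$. A network with arbitrary skip connections has the form
\[
h_0=x\in\R^d,\qquad h_l=\sigma\Big(\sum_{k<l}W^{(l,k)}h_k+b^{(l)}\Big)\in\R^{n_l}\quad(1\le l\le L),
\]
with a scalar output that is affine in $h_0,\dots,h_L$. In a multilayer perceptron (MLP), each layer and the output read only the preceding layer. A residual network has the form
\[
x_0=x,\qquad x_l=x_{l-1}+V^{(l)}\sigma(A^{(l)}x_{l-1}+b^{(l)})+q^{(l)}\in\R^d,
\]
with $A^{(l)}\in\R^{n_l\times d}$ and output $w\cdot x_L$. Both are special cases of the general form.

\begin{definition}
A linear region is a maximal connected open set on which the output is affine. For given $d,n_1,\dots,n_L$, let $\Rall$, $\Rmlp$ and $\Rres$ be the maximal numbers of linear regions in the three classes.
\end{definition}

The activation pattern of an input records which neurons have positive output. The inputs with a given pattern form a convex set on which the network is affine. Hence there are at most as many linear regions as patterns, and $\Rmlp,\Rres\le\Rall\le U$.

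Any $d$ pre-activations of one layer, written in terms of the preceding layer, form a map of the following kind.

\begin{definition}
A block of width $n$ is a map $F:\R^d\to\R^d$ of the form
\[
F(x)=Mx+q+\sum_{i=1}^n v_i\,\sigma(\ell_i(x)),
\]
where the $\ell_i$ are nonconstant affine functions and $v_i\in\R^d$. Its cells are the open regions cut out by the hyperplanes $\ell_i=0$. A cell is hit if it contains a zero of $F$, and missed otherwise. The block is generic if (a) the hyperplanes are in general position, (b) any $d$ of the $v_i$ are linearly independent, and (c) the Jacobian of $F$ is invertible on every cell. Let $\beta(n)$ be the least number of missed cells of a generic block of width $n$.
\end{definition}

A generic block has $C(n)$ cells \citep{zaslavsky}. We call it \emph{perfect} if all of them are hit. The quantities $C(n)$ and $\beta(n)$ also depend on $d$.

\begin{proposition}\label{prop:upper}
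Suppose all widths are at least $d$. If $\Lambda\subseteq\{1,\dots,L-1\}$ contains no two consecutive integers, then
\[
\Rall\le U\prod_{l\in\Lambda}\Big(1-\frac{\beta(n_l)}{2^d\,C(n_l)}\Big).
\]
\end{proposition}

A zero of a map $\R^d\to\R^d$ is \emph{regular} if the map agrees with an invertible affine map near it.

\begin{proposition}\label{prop:lower}
Suppose $F_l$ is a block of width $n_l$ with $Z_l$ regular zeros.
\begin{enumerate}
\item[(a)] If $F_1,\dots,F_{L-1}$ have invertible $M$, then $\Rres\ge Z_1\cdots Z_{L-1}\,C(n_L)$.
\item[(b)] If $F_1,\dots,F_L$ have $M=0$, then $\Rmlp\ge Z_1\cdots Z_L$.
\end{enumerate}
\end{proposition}

The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

\section{Main results}

\subsection{A tighter upper bound for wide networks}

Consider a generic block of width $n\ge d+2$. Each set $S$ of $d$ hyperplanes meets in a vertex, which is surrounded by $2^d$ cells. We call the vertex \emph{full} if all these cells are hit. Define
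\begin{equation}\label{eq:psi}
\Psi(n)=\begin{cases}
\dfrac{(n+d-1)(n+d-3)\cdots(n-d+1)}{d!}, & n-d\text{ odd},\\[2ex]
\dfrac{(n+d)(n+d-2)\cdots(n-d)}{n\cdot d!}, & n-d\text{ even}.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:key}
Let $d\ge2$ and $n\ge d+2$. If a generic block has $I$ vertices that are not full, then
\[
2^d\big(1+2d(d+1)^d\big)\,I\ \ge\ \Psi(n)-C(n).
\]
In particular, no perfect block exists when $\Psi(n)>C(n)$.
\end{theorem}

The proof is in Appendix~\ref{app:key}. To the vertex $S$ we attach the open cone $K_S$ spanned by the outgoing weights $v_i$, $i\in S$. The main step shows that two full vertices of the same cell have disjoint cones. For a perfect block this has two conflicting consequences. First, no vector lies in more than $C(n)/2^d$ of the cones. Second, every hyperplane spanned by the $v_i$ splits the remaining ones evenly, and this forces some vector to lie in at least $\Psi(n)/2^d$ of the cones.

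The numbers $\Psi(n)$ and $C(n)$ have the same leading term, and
\begin{equation}\label{eq:diff}
\Psi(n)-C(n)=\frac{d(d-3)}{2\cdot d!}\,n^{d-1}+O_d(n^{d-2}).
\end{equation}
For $d\ge4$ this gives a new upper bound, proved in Appendix~\ref{app:wide}.

\begin{theorem}\label{thm:wide}
For every $d\ge4$ there are $c_d>0$ and $N_d$ such that, whenever all widths are at least $N_d$,
\[
\Rall\ \le\ U\prod_{\substack{l<L\\ l\text{ odd}}}\Big(1-\frac{c_d}{n_l^2(\log n_l)^{\lfloor d/2\rfloor-1}}\Big).
\]
\end{theorem}

The constants do not depend on the depth. For a fixed width $n\ge N_d$, the ratio $\Rall/U$ therefore tends to zero exponentially in $L$.

\subsection{The architectures that attain the product bound}

\begin{theorem}\label{thm:exact}
\leavevmode
\begin{enumerate}
\item[(a)] Let $d\ge1$. If $n_l\le d+1$ for all $l<L$, then $\Rres=\Rall=U$.
\item[(b)] Let $d\ge8$, $L\ge2$, and $n_l\ge d$ for all $l$. Then $\Rall=U$ if and only if $n_l\le d+1$ for all $l<L$. Moreover, $\Rmlp<U$ for all such widths $n_l\ge d$.
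\end{enumerate}
\end{theorem}

For widths up to $d$, part (a) follows from the usual coordinatewise folding. Width $d+1$ needs a fold that couples all coordinates. Put
\[
u_i=x_i\ \ (i\le d),\qquad u_{d+1}=1-x_1-\dots-x_d,\qquad \varphi(t)=\max\{t,-(d+1)t\},
\]
and define
\begin{equation}\label{eq:simplex}
F(x)_i=\varphi(u_i)-\varphi(u_{d+1}),\qquad i=1,\dots,d.
\end{equation}
This block has a regular zero in each of its $2^{d+1}-1$ cells. Consequently, a residual network of constant width $d+1$ has exactly $(2^{d+1}-1)^L$ regions at its maximum. The proof of Theorem~\ref{thm:exact} is in Appendix~\ref{app:exact}.

\subsection{Comparison with other bounds}

The framework of \citet{hinzgeer} starts from histograms $\gamma_{d,n}$. Their tail sums must dominate those of the activation histogram of every layer with $d$ inputs and $n$ neurons. The bounds of \citet{serra} and \citet{xie} come from particular choices of $\gamma$. The next statement applies to all choices, including the optimal one.

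\begin{proposition}\label{prop:compare}
If all widths are at least $3d$, the bound computed from any admissible $\gamma$ is at least $U$. The same holds when skip connections or residual structures are added by the rules of \citet{xie}.
\end{proposition}

The proof is in Appendix~\ref{app:compare}. Together with Theorems~\ref{thm:wide} and~\ref{thm:exact}, it shows that layer-wise histograms cannot give the exact maximum for these networks. A histogram depends only on the incoming weights of a layer, whereas our obstruction concerns the outgoing weights.

\subsection{A larger lower bound without skip connections}

An MLP can imitate a skip connection with neurons that are active on the relevant part of the input space. In the planar case of Eq.~\ref{eq:simplex}, two such neurons can be placed so that switching them off creates five further zeros. With
\[
\ell_1=x_1,\quad \ell_2=x_2,\quad \ell_3=1-x_1-x_2,\quad \ell_4=3x_1+x_2+8,\quad \ell_5=x_1+3x_2+12
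\]
and $y_i=\sigma(\ell_i)$, the resulting block is
\begin{equation}\label{eq:twelve}
F(x)=\begin{pmatrix}-20y_1+4y_2+16y_3+9y_4-84\\ 4y_1-20y_2+16y_3+9y_5-120\end{pmatrix}.
\end{equation}

\begin{theorem}\label{thm:mlp}
If $d\ge2k$ and all widths are at least $5k$, then $\Rmlp\ge12^{kL}$.
\end{theorem}

The proof is in Appendix~\ref{app:mlp}. For large width and depth, and input dimension at least $2/5$ of the width, this is a factor $12^{1/5}\approx1.644$ per neuron. The construction of \citet{serra} gives $4^{1/3}\approx1.587$. The latter is the best possible for products of one-dimensional blocks, since such a block of width $m$ has at most $m+1$ regular zeros.

\section{Numerical examples}

Both tables contain direct evaluations that are used in the proofs. Table~\ref{tab:psi} shows that the obstruction already applies at small widths. Table~\ref{tab:zeros} lists twelve regular zeros of the block in Eq.~\ref{eq:twelve}.

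\begin{table}[ht]
\centering
\caption{The two sides of Theorem~\ref{thm:key} for $d=8$. A perfect block requires $\Psi(n)\le C(n)$.}\label{tab:psi}
\begin{tabular}{cccccc}
\hline
$n$ & 11 & 12 & 13 & 14 & 15\\
\hline
$C(n)$ & 1981 & 3797 & 7099 & 12911 & 22819\\
$\lfloor\Psi(n)\rfloor$ & 2304 & 3840 & 11520 & 18102 & 42240\\
\hline
\end{tabular}
\end{table}

\begin{table}[ht]
\centering
\caption{Zeros of the block in Eq.~\ref{eq:twelve}. At each point the listed $\ell_i$ are positive and the others are negative. The column $\det$ gives the Jacobian determinant.}\label{tab:zeros}
\begin{tabular}{llr|llr}
\hline
Zero & Active & $\det$ & Zero & Active & $\det$\\
\hline
$(1/3,\,1/3)$ & 1,2,3,4,5 & $72$ & $(-1,\,-1)$ & 3,4,5 & $72$\\
$(3/5,\,3/5)$ & 1,2,4,5 & $-120$ & $(-15,\,21)$ & 2,5 & $-36$\\
$(3/5,\,-1/5)$ & 1,3,4,5 & $-120$ & $(-11,\,9)$ & 2,3,5 & $60$\\
$(-1/5,\,3/5)$ & 2,3,4,5 & $-120$ & $(-19/8,\,-15/8)$ & 3,5 & $-288$\\
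$(3,\,-1)$ & 1,4,5 & $72$ & $(30,\,-22)$ & 1,4 & $-36$\\
$(-1,\,3)$ & 2,4,5 & $72$ & $(66/5,\,-82/5)$ & 1,3,4 & $60$\\
\hline
\end{tabular}
\end{table}

\section{Discussion}

Theorem~\ref{thm:exact} gives a precise form to the partition efficiency discussed by \citet{xie}. For $d\ge8$ and widths $d$ or $d+1$, residual connections turn an imperfect partition into a perfect one, and further skip connections add nothing. From width $d+2$ on, no pattern of skip connections makes the partition perfect. The case of one input, where every width at least three is perfect, is thus misleading for higher dimensions.

The same results apply to recurrent networks. The fixed points of a rank-$d$ recurrent ReLU network are the zeros of a block with $M=-\mathrm{Id}$, and \citet{pals} bound their number by counting cells. Regular zeros inside cells survive small perturbations, so there are at most $C(n)-\beta(n)$ of them. For $d\ge8$, the cell count is attained by such zeros exactly when $n\le d+1$.

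We do not determine the exact maximum for widths above $d+1$. At fixed depth, the improvement in Theorem~\ref{thm:wide} is of lower order in the width, and we do not claim that its exponent $2$ is optimal. We find $\Omega(n^{d-1})$ vertices that are not full, and lose about a factor $n$ in passing from vertices to cells. The argument gives nothing for wide networks with $d=2$ or $d=3$. For $4\le d\le7$ it leaves finitely many widths undecided. We also have no reason to expect that $12^{1/5}$ is optimal.

\section{Conclusion}

The product bound assumes that a layer can fully partition all earlier regions at once. For at least eight inputs and widths at least $d$, this is possible exactly when skip connections are available and the layers before the last have at most $d+1$ neurons. For wide layers, a constraint on the outgoing weights gives a smaller upper bound that layer-wise histograms cannot detect.

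\appendix
\section{Appendix: Proofs}

\subsection{The proof of Proposition~\ref{prop:upper}}\label{app:upper}

\begin{proof}
Fix an activation pattern of the layers before layer $l$, and put $n=n_l$, $m=n_{l+1}$. On the inputs with this pattern, layer $l$ has affine pre-activations $\ell_1,\dots,\ell_n$. The pre-activations $g_1,\dots,g_m$ of layer $l+1$ are affine in $x$ and the $\sigma(\ell_i)$. Extend these formulas to all of $\R^d$. We bound the number of joint patterns of the two layers.

Choose one input for each pattern. Lower the biases of the $g_j$ slightly, and then lower those of the $\ell_i$ by a much smaller amount. Each chosen input keeps its pattern and now has no zero pre-activation. The patterns then survive a further small perturbation. So we may assume that any $d$ of the $g_j$ form a generic block, and that on each cell the $g_j$ define hyperplanes in general position.

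Hyperplanes in general position cut an open convex set into as many parts as there are subsets $J$ of them, including $J=\emptyset$, whose intersection meets the set. This follows by induction, because a new hyperplane adds as many parts as it has pieces inside the set. Only subsets with $|J|\le d$ occur. A subset with $|J|<d$ is counted in at most $C(n)$ cells. A subset with $|J|=d$ is counted only in the cells hit by the block $(g_j)_{j\in J}$. The number of joint patterns is therefore at most
\[
C(n)C(m)-\beta(n)\binom md\ \le\ C(n)C(m)\Big(1-\frac{\beta(n)}{2^dC(n)}\Big).
\]
Here we used $C(m)\le2^d\binom md$, which holds because every set of size at most $d$ lies in one of size $d$. Apply this bound to the disjoint pairs of layers $(l,l+1)$ with $l\in\Lambda$, and apply the bound $C(n_l)$ to every other layer.
\end{proof}

\subsection{The proof of Proposition~\ref{prop:lower}}\label{app:lower}

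\begin{proof}
In case (a), replace each $F_l$ by $M^{-1}F_l$, which is a residual layer with the same regular zeros. In both cases the rescaling $F^\varepsilon(x)=\varepsilon F(x/\varepsilon)$ preserves $M$ and the width, and multiplies the zeros by $\varepsilon$.

Suppose $G$ has $N$ regular zeros. They have disjoint neighborhoods, each of which $G$ maps affinely onto the same small ball around the origin. If $F$ has $Z$ regular zeros, then $F^\varepsilon\circ G$ has at least $NZ$ regular zeros for small $\varepsilon$. By induction, a composition of rescaled blocks has at least $\prod Z_l$ regular zeros. Its local affine maps $A$ at these zeros are pairwise different, since an invertible affine map has only one zero.

(b) Compose all $L$ blocks. For generic $w$ the affine functions $w\cdot A(x)$ are pairwise different, so they belong to different linear regions.

(a) Compose the first $L-1$ blocks and call the result $y$. Choose $n_L$ hyperplanes $\ell_i(y)=0$ in general position, all of whose cells meet the common ball. The last residual layer and the output can compute $w\cdot y+\sum_i a_i\sigma(\ell_i(y))$ for any $w\ne0$ and any $a$. For each local map $A$ and each cell pattern $s\in\{0,1\}^{n_L}$, the output equals
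\[
w\cdot A(x)+\sum_i a_is_i\,\ell_i(A(x))
\]
on a nonempty open set. This expression is linear in $(w,a)$. Two such expressions agree for all $(w,a)$ only if they have the same $A$ and $s$. For generic $(w,a)$ they are therefore pairwise different.
\end{proof}

\subsection{The proof of Theorem~\ref{thm:key}}\label{app:key}

Fix a generic block. For a relatively open face $\phi$ of its arrangement, let $S(\phi)$ be the set of indices $i$ with $\ell_i=0$ on $\phi$. The face lies in the closure of $2^{|S(\phi)|}$ cells, and we call it full if all of them are hit. Every face whose closure contains a full vertex is full. For $|S|=d$ put
\[
K_S=\Big\{\sum_{i\in S}\mu_iv_i:\ \mu_i>0\Big\}.
\]

\begin{lemma}\label{lem:point}
Every full face $\phi$ contains a point $x_\phi$ with $-F(x_\phi)=\sum_{i\in S(\phi)}\mu_iv_i$, where all $\mu_i>0$.
\end{lemma}

\begin{proof}
Write $S=S(\phi)$, and let $z_s$ be the zeros in the surrounding cells. The vectors $(\ell_i(z_s))_{i\in S}$ lie one in each open orthant of $\R^S$. No linear functional is positive on all of them, so their convex hull contains the origin. Choose a convex combination $x=\sum_s\lambda_sz_s$ with $\ell_i(x)=0$ for all $i\in S$.

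For $i\notin S$, all the numbers $\ell_i(z_s)$ have the same sign. Hence $x\in\phi$, and $\sigma(\ell_i(x))=\sum_s\lambda_s\sigma(\ell_i(z_s))$ for these $i$. It follows that
\[
0=\sum_s\lambda_sF(z_s)=F(x)+\sum_{i\in S}\mu_iv_i,\qquad \mu_i=\sum_s\lambda_s\sigma(\ell_i(z_s)).
\]
For $i\in S$ the numbers $\ell_i(z_s)$ are nonzero with weighted mean zero, so $\mu_i>0$.
\end{proof}

We fix one such point $x_\phi$ for each full face.

\begin{lemma}\label{lem:disjoint}
If $S\ne S'$ are full vertices of the same cell, then $K_S\cap K_{S'}=\emptyset$. Consequently, every $c\in\R^d$ satisfies
\begin{equation}\label{eq:packing}
\#\{S:\ c\in K_S\}\le 2^{-d}C(n)+I.
\end{equation}
\end{lemma}

\begin{proof}
The cell is hit. On its closure $F(x)=J(x-z)$, with $J$ invertible and $z$ an interior point.

Let $c\in K_S$, and let $\phi_1$ be the vertex $S$. Subtract from $c$ the largest multiple of $-F(x_{\phi_1})$ that leaves all coordinates in the basis $(v_i)_{i\in S}$ nonnegative. The remainder has strictly smaller support. If it is nonzero, let $\phi_2$ be the face of the cell for which $S(\phi_2)$ is this support. This face is full, so we can repeat the step. We obtain
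\[
c=-\sum_{k=1}^r\lambda_kF(x_{\phi_k}),\qquad \lambda_k>0,\qquad S=S(\phi_1)\supsetneq\dots\supsetneq S(\phi_r)\ne\emptyset.
\]
Put $\lambda=\sum_k\lambda_k$ and $y=\lambda^{-1}\sum_k\lambda_kx_{\phi_k}$. Then $y$ lies in the boundary face $\phi_r$, and $-J^{-1}c=\lambda(y-z)$.

Suppose also $c\in K_{S'}$, and use primes for the corresponding objects. A ray from $z$ meets the boundary of the cell at most once. Hence $y=y'$ and $\lambda=\lambda'$, and in particular $\phi_r=\phi'_{r'}$.

If $\lambda_r<\lambda'_{r'}$, subtract $\lambda_rx_{\phi_r}$ from both expressions for $\lambda y$ and divide by $\lambda-\lambda_r>0$. The resulting point lies both in $\phi_{r-1}$ and in $\phi_r$, which is impossible. By symmetry $\lambda_r=\lambda'_{r'}$. Cancel these terms and repeat. The two chains coincide, so $S=S'$.

Thus the full vertices with $c\in K_S$ are surrounded by pairwise disjoint sets of $2^d$ cells. This gives Eq.~\ref{eq:packing}.
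\end{proof}

For a set $T$ of $d-1$ indices, the span of $(v_i)_{i\in T}$ is a hyperplane. Let $m_T$ be the absolute difference between the numbers of remaining vectors on its two sides, and put
\[
E=\sum_T\lfloor m_T/2\rfloor .
\]

\begin{lemma}\label{lem:balance}
$E\le dI$.
\end{lemma}

\begin{proof}
The line $\{\ell_i=0,\ i\in T\}$ carries one vertex $T\cup\{j\}$ for each $j\notin T$. Suppose $T\cup\{j\}$ and $T\cup\{k\}$ are consecutive on the line and both full. They are vertices of a common cell. If $v_j$ and $v_k$ were on the same side of the span of $(v_i)_{i\in T}$, then $\sum_{i\in T}v_i+\varepsilon v_j$ would lie in both cones for small $\varepsilon>0$. By Lemma~\ref{lem:disjoint}, they are on opposite sides.

Let $I_T$ be the number of vertices on the line that are not full. The other vertices form at most $I_T+1$ runs, and the sides alternate within each run. Hence $m_T\le2I_T+1$. Each vertex lies on $d$ lines, so $\sum_TI_T=dI$.
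\end{proof}

The last lemma concerns only the vectors $v_i$. A \emph{positive circuit} is a set of $d+1$ of them that has a linear dependence with positive coefficients. Put $D=n-d$ and
\[
\Phi=\sum_{k=0}^{D-1}\binom{d+\min(k,D-1-k)}{d}=\binom{d+\lceil D/2\rceil}{d+1}+\binom{d+\lfloor D/2\rfloor}{d+1}.
\]

\begin{lemma}\label{lem:circuits}
The number $f$ of positive circuits satisfies $f\ge\Phi-2(d+1)^{d-1}nE$.
\end{lemma}

\begin{proof}
\emph{Step 1: the face ring.} Let $P=\{\lambda\in\R^n_{\ge0}:\sum\lambda_iv_i=0,\ \sum\lambda_i=1\}$. Any $d$ of the $v_i$ are independent, so $P$ is empty or a simple polytope of dimension $D-1$. Its vertices are the positive circuits. Let $\Delta$ be the family of index sets on which some point of $P$ vanishes. If $P\ne\emptyset$, this is the boundary complex of the dual simplicial polytope.

We use the following standard facts \citep[Chapter II]{stanley}. The face ring of $\Delta$, modulo $D-1$ generic linear forms, has graded pieces of dimensions $h_0,\dots,h_{D-1}$, with $\sum_kh_k=f$ and $h_k=h_{D-1-k}$.

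The polynomial ring in $n$ variables modulo these forms is a polynomial ring $\mathcal S$ in $d+1$ variables. The images $p_1,\dots,p_n$ of the variables are linear forms, any $d+1$ of which are independent. Write $p_X=\prod_{i\in X}p_i$, and let $\mathcal J$ be the ideal generated by the $p_X$ with $X\notin\Delta$. Then $h_k=\binom{d+k}{d}-\dim\mathcal J_k$. All of this remains true for $P=\emptyset$, with $\mathcal J=\mathcal S$ and $h_k=0$. Hence
\begin{equation}\label{eq:f}
f\ge\Phi-2\sum_{0\le k\le(D-1)/2}\dim\mathcal J_k.
\end{equation}

\emph{Step 2: generators.} By a \emph{ray} we mean a nonzero $\rho\in\R^d$, up to positive scaling, that is orthogonal to $d-1$ of the $v_i$. Put
\[
T(\rho)=\{i:\rho\cdot v_i=0\},\qquad X(\rho)=\{i:\rho\cdot v_i<0\}.
\]
Let $k\le(D-1)/2$, and let $X\notin\Delta$ with $|X|\le k$. The convex hull of the $v_i$ with $i\notin X$ misses the origin. So the cone $\{\theta:\theta\cdot v_i\ge0\text{ for }i\notin X\}$ is nonzero. It is pointed because these vectors span $\R^d$. An extreme ray $\rho$ of this cone has $X(\rho)\subseteq X$. Therefore
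\[
\mathcal J_k\subseteq\sum_\rho p_{X(\rho)}\,\mathcal S_{k-|X(\rho)|},
\]
where terms of negative degree are zero.

\emph{Step 3: a smaller spanning set.} Fix a set $W$ of $d$ indices. For each ray choose a complement $Y_\rho\subseteq\mathcal S_1$ to the span of the $p_b$ with $b\in T(\rho)\setminus W$. Its dimension is $2+|T(\rho)\cap W|$. We claim that every space $p_{X(\rho)}\mathcal S_{k-|X(\rho)|}$ is contained in
\[
\mathcal J'_k=\sum_{\rho}p_{X(\rho)}\operatorname{Sym}^{k-|X(\rho)|}(Y_\rho).
\]
The coordinates $(\theta\cdot v_w)_{w\in W}$ divide $\R^d$ into $2^d$ closed orthants. Fix one, and represent its rays as points of the simplex $\sum_{w\in W}|\theta\cdot v_w|=1$. Order these points by a linear function that takes distinct values on them. We prove the claim by induction along this order.

Let $\rho$ be one of these points and $b\in T(\rho)\setminus W$. The equations indexed by $T(\rho)\setminus\{b\}$ define a line through $\rho$ in the affine hull of the simplex. This line lies in every facet hyperplane of the simplex that contains $\rho$. So near $\rho$ it stays in the simplex in both directions. Follow it in the decreasing direction until another $\theta\cdot v_i$ vanishes, which happens no later than leaving the simplex. We reach an earlier ray $\rho'$ with $X(\rho')\subseteq X(\rho)\cup\{b\}$.

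Thus $p_{X(\rho)}p_b$ is a multiple of $p_{X(\rho')}$, and by induction its multiples of degree $k$ lie in $\mathcal J'_k$. The $p_b$ with $b\in T(\rho)\setminus W$ and the space $Y_\rho$ together span $\mathcal S_1$, so the claim follows for $\rho$. For the first ray in the order the argument shows that no such $b$ exists, and the claim is immediate.

\emph{Step 4: counting.} The space of forms of degree less than $n$ in $2+i$ variables, for a fixed degree, has dimension at most $n^{1+i}$. So for every $W$,
\[
\dim\mathcal J_k\le\sum_{\rho:\,|X(\rho)|\le k}n^{1+|T(\rho)\cap W|}.
\]
For uniformly random $W$ and $|T|=d-1$,
\[
\mathbb E\,n^{|T\cap W|}\le\sum_{Q\subseteq T}n^{|Q|}\Pr(Q\subseteq W)\le\sum_{Q\subseteq T}d^{|Q|}=(d+1)^{d-1}.
\]
Hence $\dim\mathcal J_k\le(d+1)^{d-1}n\cdot\#\{\rho:|X(\rho)|\le k\}$. The two rays belonging to a set $T$ have $|X(\rho)|=(D+1\pm m_T)/2$. They account for exactly $\lfloor m_T/2\rfloor$ pairs $(\rho,k)$ with $|X(\rho)|\le k\le(D-1)/2$. Substituting in Eq.~\ref{eq:f} proves the lemma.
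\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:key}]
Some index $j$ belongs to at least $(d+1)f/n$ positive circuits. Each such circuit $S\cup\{j\}$ gives $-v_j\in K_S$. Eq.~\ref{eq:packing} and Lemmas~\ref{lem:balance} and~\ref{lem:circuits} give
\[
2^{-d}C(n)+I\ \ge\ \frac{(d+1)f}{n}\ \ge\ \frac{(d+1)\Phi}{n}-2d(d+1)^dI.
\]
Expanding the two binomial coefficients in $\Phi$ shows that $2^d(d+1)\Phi/n=\Psi(n)$. Multiplying by $2^d$ finishes the proof.
\end{proof}

\subsection{The proof of Theorem~\ref{thm:wide}}\label{app:wide}

\begin{proof}
The factors in the numerators of Eq.~\ref{eq:psi} are symmetric about $n$, so $d!\,\Psi(n)=n^d+O_d(n^{d-2})$. Also $d!\,C(n)=n^d+\big(d-\binom d2\big)n^{d-1}+O_d(n^{d-2})$. This proves Eq.~\ref{eq:diff}. By Theorem~\ref{thm:key}, every generic block with $d\ge4$ and large $n$ has $I=\Omega_d(n^{d-1})$.

Let $|Q|$ be the number of faces of all dimensions of a cell $Q$. \citet{ams} prove that, for fixed $d$, every arrangement of $n$ hyperplanes in $\R^d$ satisfies
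\[
\sum_Q|Q|^2=O_d\big(n^d(\log n)^{\lfloor d/2\rfloor-1}\big).
\]
Every vertex that is not full is a vertex of a missed cell. For a block with $\beta(n)$ missed cells, the Cauchy--Schwarz inequality gives $I^2\le\beta(n)\sum_Q|Q|^2$. Therefore
\[
\beta(n)=\Omega_d\big(n^{d-2}/(\log n)^{\lfloor d/2\rfloor-1}\big).
\]
Since $C(n)=O_d(n^d)$, the theorem follows from Proposition~\ref{prop:upper}, with $\Lambda$ the set of odd $l<L$.
\end{proof}

\subsection{The proof of Theorem~\ref{thm:exact}}\label{app:exact}

\begin{proof}[Proof of (a)]
By Proposition~\ref{prop:lower}(a), it suffices to find, for each $n\le d+1$, a block with invertible $M$ and $C(n)$ regular zeros. For $n\le d$, take $F(x)_i=|x_i|-1$ for $i\le n$ and $F(x)_i=x_i$ otherwise, writing $|t|=2\sigma(t)-t$.

For $n=d+1$, take Eq.~\ref{eq:simplex}. Since $\varphi(t)=-nt+(n+1)\sigma(t)$, this is a block of width $n$. Its matrix $M=-n(\mathrm{Id}+\mathbf 1\mathbf 1^\top)$ is invertible. Let $S\subseteq\{1,\dots,n\}$ be nonempty. Put $g_i=1$ for $i\in S$ and $g_i=-1/n$ otherwise. Then $G=\sum_ig_i\ge1/n>0$.

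The point $u_i=g_i/G$ satisfies $\sum_iu_i=1$, has active set $S$, and has $\varphi(u_i)=1/G$ for all $i$. So it is a zero of $F$. A vector in the kernel of the Jacobian changes each $u_i$ by $tg_i$ for a common $t$. The constraint $\sum_iu_i=1$ gives $tG=0$, so the zero is regular. We have found $2^n-1=C(n)$ regular zeros.
\end{proof}

\begin{lemma}\label{lem:none}
If $d\ge8$ and $n\ge d+2$, then $\beta(n)\ge1$.
\end{lemma}

\begin{proof}
Suppose $F$ is a perfect block, so that $I=0$.

\emph{The case $n=d+2$.} Write the linear dependences among the $v_i$ as $(a_i\cdot y)_i$ with $y\in\R^2$. The vectors $a_i\in\R^2$ are pairwise independent, because any $d$ of the $v_i$ are independent. Put $c=\sum_i\|a_i\|v_i$. The representations of $c$ as a nonnegative combination of the $v_i$ have coefficients $\|a_i\|+a_i\cdot y$, where $y$ ranges over
\[
\{y\in\R^2:\ a_i\cdot y\ge-\|a_i\|\ \text{ for all }i\}.
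\]
The $n$ bounding lines are distinct tangents of the unit circle, and no two are parallel. So this polygon, which may be unbounded, has $n$ edges and at least $n-1=d+1$ vertices. At each vertex exactly $d$ coefficients are positive. Hence $c$ lies in at least $d+1$ cones $K_S$. But Eq.~\ref{eq:packing} allows at most $2^{-d}C(d+2)<4$.

\emph{Reduction to $d=8$.} Let $n\ge d+3$ and $d>8$. Restrict $F$ to the hyperplane $\ell_n=0$ and take its values modulo $v_n$. This is a block of width $n-1$ in dimension $d-1$. It inherits genericity conditions (a) and (b). Condition (c) holds after a small perturbation of $M$, which keeps $F$ generic and perfect. By Lemma~\ref{lem:point}, every cell of the restricted block is hit. Repeating this, we may assume $d=8$ and $n\ge11$.

\emph{The case $d=8$.} By Theorem~\ref{thm:key} it suffices to show $\Psi(n)>C(n)$. Table~\ref{tab:psi} covers $11\le n\le15$. For $n\ge16$ of either parity we have
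\[
\Psi(n)\ \ge\ \frac{(n^2-4)(n^2-16)(n^2-36)(n^2-64)}{8!}\ >\ \binom{n+2}{8}\ \ge\ C(n).
\]
The first inequality is immediate from Eq.~\ref{eq:psi}. After cancelling $(n+2)(n-2)(n-4)/8!$, the second becomes
\[
12n^4-114n^3-408n^2+2319n+9216>0,
\]
which holds because $12n^2-114n-408>0$ for $n\ge16$. The third is equivalent to $\sum_{j\le5}\binom nj\le\binom n7$. At $n=16$ this reads $6885\le11440$, and each ratio $\binom nj/\binom n7$ with $j\le5$ decreases in $n$.
\end{proof}

\begin{proof}[Proof of (b)]
If $n_l\le d+1$ for all $l<L$, part (a) gives $\Rall=U$. If $n_l\ge d+2$ for some $l<L$, then Lemma~\ref{lem:none} and Proposition~\ref{prop:upper} with $\Lambda=\{l\}$ give $\Rmlp\le\Rall<U$.

It remains to treat an MLP with $n_1\le d+1$. To have $U$ patterns, its first layer must have $C(n_1)\ge2^{n_1}-1$ patterns, and each must extend to $C(n_2)$ patterns of the second layer. One of the first-layer patterns then has at most one active neuron. On the inputs with that pattern, the second layer depends on a single real variable. It has at most $n_2+1<C(n_2)$ patterns there. Hence $\Rmlp<U$.
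\end{proof}

\subsection{The proof of Proposition~\ref{prop:compare}}\label{app:compare}

\begin{proof}
Let $n\ge3d$. Put $p_x(t)=t^d+\sum_{k=1}^dx_kt^{k-1}$ and $\ell_i(x)=(-1)^ip_x(i)$ for $i=1,\dots,n$. These hyperplanes are in general position, so they have $C(n)$ cells. In each cell the sequence $p_x(1),\dots,p_x(n)$ has at most $d$ sign changes. The sequence $\ell_1(x),\dots,\ell_n(x)$ then has at least $n-1-d\ge2d-1$ sign changes, and so at least $d$ positive terms.

Every admissible $\gamma_{d,n}$ therefore has mass at least $C(n)$ on the indices $d$ and above. In the notation of \citet{hinzgeer} and \citet{xie}, this mass is the diagonal entry of $B_n^{(\gamma)}$ for dimension $d$. All matrices in their product are nonnegative, and the connecting matrices preserve dimension $d$. So the computed bound is at least $\prod_lC(n_l)$. The rule for a skip connection or residual structure replaces a product of matrices by the diagonal matrix of its column sums. This does not decrease the entry for dimension $d$.
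\end{proof}

\subsection{The proof of Theorem~\ref{thm:mlp}}\label{app:mlp}

\begin{proof}
The block in Eq.~\ref{eq:twelve} has $M=0$. Substitution verifies the twelve regular zeros in Table~\ref{tab:zeros}. The product of $k$ copies is a block on $\R^{2k}$ of width $5k$ with $12^k$ regular zeros. Apply Proposition~\ref{prop:lower}(b), and give zero weights to any additional inputs and neurons.
\end{proof}

\end{document}
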